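\documentclass[preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}

\begin{frontmatter}

\title{Two-sided bounds for generator matrices as conditioners of independent non-binary sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound from above and below the distance from uniform of independent symbols in $\F_q$ after conditioning with the generator matrix of an arbitrary linear code. Grouping the codewords by support gives an upper bound on the total variation distance that is tight, up to truncation and a constant factor, after damping the spectrum of the source by a factor of order $\log q$. For the known quadratic bound in terms of the complete weight enumerator, we show that damping of order $\sqrt q$ is sufficient and in general necessary. If the min-entropy deficiency of each symbol is bounded, the same enumerator bounds the R\'enyi entropy of the output from both sides at every order in $(0,2)$, and we find the best damping constant that is independent of the field.
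\end{abstract}

\end{frontmatter}

\section{Introduction}

The aim of this paper is to determine how far from uniform the output of an entropy source remains once a given code generator matrix has been applied to it. Entropy sources and conditioning functions are understood in the sense of NIST \cite{NIST}.

Generator matrices were analysed as conditioners of biased bits in \cite{Lacharme, ZB}. Tomasi, Meneghetti and Sala \cite{TMS} identified the spectrum of the output over a finite field, and bounded the distance from uniform by the sum of the moduli of the non-trivial eigenvalues, one for each non-zero codeword. By the upper bound lemma of Diaconis and Shahshahani (see \cite{Diaconis}), this sum may be replaced with the square root of the sum of squares. That quadratic bound underlies the work on code smoothing \cite{DDRT, MNT}, and was applied to binary conditioners by Sk\'orski, Soto and G\"unl\"u \cite{SSG}. They also give a lower bound, which however never exceeds the bias of a single parity. For bits, the exact worst-case min-entropy is found in \cite{GV}. Closest in spirit to our converse results are the inequalities of Samorodnitsky \cite{Sam}, which bound weight enumerators and divergences by the performance of the code on an erasure channel; see \cite{HSS, PB, KH} for developments. Those comparisons concern symmetric noise and Hamming weights. A general non-binary source has eigenvalues of different sizes and phases, some of which may vanish, and this is the case we address.

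We consider $Y = GX$, where $X \in (\F_q)^n$ has independent entries with arbitrary distributions and $G$ generates any linear code over $\F_q$. Let $\delta_Y$ be twice the total variation distance of $Y$ from uniform, and $D_\alpha(Y)$ its R\'enyi divergence from uniform. In Section \ref{sec_spectrum} we define an evaluation $W$ of the complete weight enumerator, and a quantity $\Sigma$ with one term for each support of a codeword. Our results are
\begin{align*}
	\tfrac12 \min\Big\{1, \Sigma\big(\tfrac{1}{12\log_2 q}\big)\Big\} & \leq \delta_Y \leq \Sigma(2) \,, \\
	\tfrac12 \min\Big\{1, \sqrt{W\big(\tfrac{1}{4q}\big)-1}\Big\} & \leq \delta_Y \leq \sqrt{W(1)-1} \,, \\
	\ln W(\kappa_\alpha(M)) & \leq D_\alpha(Y) \leq \ln W(1) \,.
\end{align*}
In the last line $0<\alpha<2$, no symbol value has probability above $M/q$, and $\kappa_\alpha(M)$ is an explicit constant, the largest possible that does not depend on $q$. The upper bounds in the last two lines are the known quadratic ones. Section \ref{sec_means} contains the elementary inequalities that we need. We use them to prove the third line in Section \ref{sec_entropy} and the second in Section \ref{sec_TVD}, where we also show that the order $1/q$ cannot be improved. The first line is proved in Section \ref{sec_support}.

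\section{Total variation distance and the spectrum of the output}
\label{sec_spectrum}

Throughout, $G$ is the generator matrix of an $(n,k,d)$ linear code $C$ over $\F_q$, the entries $X(j) \in \F_q$ of $X$ are independent with mass functions $\mu_j$, and $Y=GX$. Entropies are measured in natural units.

For a function $h$ on $\F_q$ or $(\F_q)^n$ we write $\av{h}$ for its uniform average, and $\|h\|_r = \av{|h|^r}^{1/r}$. Fix a non-trivial additive character $\omega$ of $\F_q$. The functions $\chi_c(x) = \omega(-c\cdot x)$, $c \in (\F_q)^n$, are an orthonormal basis. Given a set $S$ of coordinates, let $h_S$ be the part of the expansion of $h$ in which $c$ has support exactly $S$; it is real when $h$ is. We put
\begin{align*}
	\Pi_S h & = \sum_{S' \subseteq S} h_{S'} \,, & T_\rho h & = \sum_S \rho^{|S|} h_S \,,
\end{align*}
so that $\Pi_S$ averages over the coordinates outside $S$, and $T_\rho$ is self-adjoint.

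The eigenvalues of the source are
\begin{align*}
	\lambda_j(z) & = \E[\omega(zX(j))] \,, & \lambda(c) & = \prod_j \lambda_j(c_j) \,.
\end{align*}
As in \cite{TMS}, Theorem 5, independence gives $\E[\omega(b\cdot Y)] = \lambda(b^TG)$. By Fourier inversion the density of the output, viewed as a function on $(\F_q)^n$, is
\begin{align}	\label{eqn_f}
	f(x) = q^k\, \mathbb{P}(Y = Gx) = \sum_{c\in C} \lambda(c)\chi_c(x) \,.
\end{align}
We call $h$ \emph{invariant} if $h(x)$ depends only on $Gx$, or equivalently if $h$ is a combination of the $\chi_c$ with $c \in C$. In that case $\E[h(X)] = \av{fh}$.

The distance of $Y$ from a uniform variable $U$ may be measured by
\begin{align*}
	\delta_Y & = 2\,\mathrm{TVD}(Y,U) = \|f-1\|_1 \,, &
	D_\alpha(Y) & = \frac{\ln \av{f^\alpha}}{\alpha-1} \,,
\end{align*}
with $D_1(Y) = \av{f\ln f}$. The R\'enyi entropy of $Y$ is $k\ln q - D_\alpha(Y)$. We shall also use the fidelity
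\begin{align}	\label{eqn_beta}
	\beta_Y = \av{\sqrt f}^2 \geq \av{\min\{f,1\}}^2 = (1-\delta_Y/2)^2 \,.
\end{align}
If $\delta_Y \leq 1/2$ then $\beta_Y > 1/2$, so any bound of the form $\beta_Y K \leq \delta_Y$ implies $\delta_Y \geq \frac12\min\{1,K\}$.

\begin{definition}
	With $w(c)$ the Hamming weight of $c$, let
	\begin{align*}
		W(\kappa) & = \sum_{c\in C} \kappa^{w(c)} |\lambda(c)|^2 \,, &
		\Sigma(\rho) & = \bigg\| \Big( \sum_{S\neq\emptyset} \rho^{2|S|} f_S^2 \Big)^{1/2} \bigg\|_1 \,.
	\end{align*}
\end{definition}

For i.i.d.\ symbols, $W(\kappa)$ is the complete weight enumerator of $C$, evaluated at $1$ for the zero symbol and at $\kappa|\lambda_j(z)|^2$ for each $z \neq 0$. The arguments of $W$ and $\Sigma$ have a simple meaning. If each symbol is kept with probability $\rho$ and otherwise replaced with a uniform one, its non-trivial eigenvalues are damped by $\rho$. The output density then becomes $T_\rho f$, and $W(\rho^2) = \|T_\rho f\|_2^2$.

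In this notation the known upper bounds are
\begin{align}	\label{eqn_known}
	\delta_Y \leq \|f-1\|_2 = \sqrt{W(1)-1} \leq \sum_{c\in C\setminus 0} |\lambda(c)| \,,
\end{align}
the last being that of \cite{TMS}, Theorem 2 and Corollary 6.

\section{Power means and Kronecker products}
\label{sec_means}

Our lower bounds come from inequalities for one symbol that survive the passage to $n$ symbols. They are variants of reverse hypercontractivity, and the way they are extended to products follows that theory \cite{Borell, MOS}.

For $\gamma < 1$ and a positive random variable $N$ on a finite probability space, let
\begin{align*}
	\M_\gamma[N] & = \left(\E[N^\gamma]\right)^{1/\gamma} \,, & \M_0[N] & = \exp \E[\ln N] \,,
\end{align*}
extended by continuity to $N \geq 0$. This mean is monotone and homogeneous, and over independent variables it can be taken one variable at a time. By the reverse Minkowski inequality it is superadditive: $\M_\gamma[N+N'] \geq \M_\gamma[N] + \M_\gamma[N']$. For a real symmetric matrix $Q$ we write $Q[g] = g^TQg$, and we identify real functions with vectors.

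\begin{lemma}	\label{lemma_kron}
	Let $Q_1,\ldots,Q_n$ be independent random positive semidefinite $q \times q$ matrices, each with finitely many values, and let $R_1,\ldots,R_n$ be fixed positive semidefinite matrices. If $\M_\gamma[Q_j[g]] \geq R_j[g]$ for all $j$ and all $g\in\R^q$, then for all $g \in \R^{q^n}$
	\begin{align*}
		\M_\gamma\big[ (Q_1\otimes\cdots\otimes Q_n)[g] \big] \geq (R_1\otimes\cdots\otimes R_n)[g] \,.
	\end{align*}
\end{lemma}
\begin{proof}
	A positive semidefinite matrix $B$ is a sum $\sum_i b_ib_i^T$, so $(Q\otimes B)[g] = \sum_i Q[g_i]$ with $g_i = (I\otimes b_i^T)g$. Superadditivity gives $\M_\gamma[(Q_j\otimes B)[g]] \geq (R_j\otimes B)[g]$. We apply this for $j=1,\ldots,n$ in turn, with $B$ the product of the other factors, held fixed.
\end{proof}

For the rest of this section fix $0<\alpha<2$ and $M>1$, and let
\begin{align}	\label{eqn_kappa}
	\kappa_\alpha(M) & = \frac{M^\alpha-1-\alpha(M-1)}{(\alpha-1)(M-1)^2} \,, &
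	\kappa_1(M) & = \frac{M\ln M-M+1}{(M-1)^2} \,.
\end{align}
This is continuous in $\alpha$, and $\kappa_{1/2}(M) = (1+\sqrt M)^{-2}$. Put $\gamma = 1-1/\alpha$ and $L(t) = \int_1^t \tau^{-1/\alpha}\,d\tau$. Then
\begin{align}	\label{eqn_L}
	L(\M_\gamma[N]) & = \E[L(N)] \,, & L(t) & \leq 2(\sqrt t-1) \,,
\end{align}
the latter because $1/\alpha>1/2$.

\begin{lemma}	\label{lemma_ab}
	There exist $a>1$ and $b>0$ with $a+Mb = 1/\kappa_\alpha(M)$ such that $P(y) = 1+2y+ay^2$ satisfies
	\begin{align*}
		L(P(y)) \geq 2y-by^2 \qquad \text{for all } y\in\R \,.
	\end{align*}
\end{lemma}
\begin{proof}
	The function $\ell(t) = L(t^\alpha)$ has $\ell(1)=0$ and $\ell'(t) = \alpha t^{\alpha-2}$, so it is increasing and strictly concave. Let $y_1 = (M-1)\kappa_\alpha(M)$. Integrating directly, and then by parts,
	\begin{align}	\label{eqn_y1}
		(M-1)y_1 = \int_1^M \ell(t)\,dt = M\ell(M) - (M^\alpha-1) \,.
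	\end{align}
	In particular $y_1>0$. Define $a$ and $b$ by
	\begin{align*}
		1+2y_1+ay_1^2 & = M^\alpha \,, & 2y_1-by_1^2 & = \ell(M) \,.
	\end{align*}
	Equation (\ref{eqn_y1}) gives $(a+Mb)y_1 = M-1$, which is the required relation. The number $y_1$ is the average of $\ell$ on $[1,M]$, so it exceeds $\ell(M)/2$ by strict concavity, and $b>0$.

	The inequality $a>1$ is equivalent to $y_1 < M^\nu-1$, where $\nu=\alpha/2<1$. The functions $\int_1^t\ell$ and $(t-1)(t^\nu-1)$ vanish at $t=1$ together with their first derivatives. Their second derivatives are
	\begin{align*}
		\nu t^{\nu-2}\cdot 2t^\nu \qquad\text{and}\qquad \nu t^{\nu-2}\big(2+(\nu+1)(t-1)\big) \,.
	\end{align*}
	For $t>1$ the first is strictly smaller, since $t^\nu \leq 1+\nu(t-1)$. Hence $a>1$, and $P$ is positive.

	Now let $h(y) = L(P(y))-2y+by^2$, so that $h(0)=h(y_1)=0$. With $\zeta = 1+ay$ we have $P(y) = (\zeta^2+a-1)/a$ and
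	\begin{align*}
		h'(y)/2 = \zeta P(y)^{-1/\alpha}-1+by \,.
	\end{align*}
	This is negative for $\zeta\leq0$. It vanishes at $y=0$, at $y=y_1$ because $(a+Mb)y_1=M-1$, and at a point in between by Rolle's theorem. Differentiating twice more, $h'''$ is a positive function times
	\begin{align*}
		\zeta\big((2/\alpha-1)\zeta^2-3(a-1)\big) \,,
	\end{align*}
	which has a single, simple zero in $\zeta>0$. The three zeros of $h'$ are therefore simple and there are no others. The signs of $h'$ from left to right are $-,+,-,+$, so the minimum of $h$ is $h(0)=h(y_1)=0$.
\end{proof}

\begin{lemma}	\label{lemma_mean}
	With $a,b$ as in Lemma \ref{lemma_ab}, every $v\in\R$ and every real random variable $Z$ with finitely many values satisfy
	\begin{align*}
		\M_\gamma\big[ v^2+2vZ+aZ^2+b\,\E[Z^2] \big] \geq (v+\E[Z])^2 \,.
	\end{align*}
\end{lemma}
\begin{proof}
	By homogeneity and continuity we may take $v=1$. Write $m=\E[Z]$, $s=\E[Z^2]$ and $\Phi(t) = \M_\gamma[P(Z)+t]$. We must show $\Phi(bs) \geq (1+m)^2$. By superadditivity,
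	\begin{align}	\label{eqn_super}
		\Phi(bs) \geq \Phi(t)+bs-t \qquad \text{for } 0\leq t\leq bs \,.
	\end{align}
	Lemma \ref{lemma_ab} and Equation (\ref{eqn_L}) give $\sqrt{\M_\gamma[P(Z')]} \geq 1+\E[Z']-\frac b2\E[Z'^2]$ for any $Z'$. For $r\geq0$ put $\sigma=1+ar$ and $t_r=(a-1)(2r+ar^2)$. Expanding shows that $\sigma^2P((y-r)/\sigma) = P(y)+t_r$. The choice $Z'=(Z-r)/\sigma$ thus yields
	\begin{align}	\label{eqn_shift}
		\sqrt{\Phi(t_r)} \geq \sigma+m-r-\frac{b(s-2mr+r^2)}{2\sigma} \,.
	\end{align}
	Let $r_0\geq0$ be the solution of $t_{r_0}=bs$. There are four cases.

	If $m\geq r_0$, take $r=r_0$. The right-hand side of (\ref{eqn_shift}) equals
	\begin{align*}
		1+m+\frac{a(a-1)r^2+br(2m-r)}{2\sigma} \geq 1+m \,.
	\end{align*}

	If $0\leq m<r_0$, take $r=m$. Then $\Phi(t_m) \geq 2\sigma\sqrt{\Phi(t_m)}-\sigma^2 \geq \sigma^2-b(s-m^2)$. Since $t_m \leq bs$ and $\sigma^2=P(m)+t_m$, Equation (\ref{eqn_super}) gives $\Phi(bs) \geq P(m) \geq (1+m)^2$.

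	If $-1\leq m<0$, take $r=0$. Then
	\begin{align*}
		\Phi(0) \geq 2(1+m)\sqrt{\Phi(0)}-(1+m)^2 \geq (1+m)^2-(1+m)bs \,,
	\end{align*}
	and (\ref{eqn_super}) again gives the claim.

	If $m<-1$, replace $Z$ with $-2/a-Z$. This leaves $P(Z)$ unchanged and lowers $s$ to $s+4m/a+4/a^2$. The new mean $m'$ has $1+m' > |1+m|$, so the claim follows from the previous cases.
\end{proof}

\section{Weight enumerator bound on the output entropy}
\label{sec_entropy}

We now apply these inequalities to symbols whose min-entropy is at least $\ln q-\ln M$.

\begin{theorem}	\label{thm_entropy}
	Let $Y=GX$, with $G$ the generator matrix of a linear code over $\F_q$ and the $X(j)$ independent. Suppose that $\mu_j(z)\leq M/q$ for all $j$ and $z$, where $M>1$. Then for $0<\alpha<2$
	\begin{align*}
		\ln W(\kappa_\alpha(M)) \leq D_\alpha(Y) \leq \ln W(1) \,.
	\end{align*}
	For each $\alpha$ and $M$, the constant $\kappa_\alpha(M)$ of Equation (\ref{eqn_kappa}) is the largest for which the lower bound holds over all finite fields.
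\end{theorem}
\begin{proof}
	The upper bound is the standard inequality $D_\alpha\leq D_2$. For the lower bound let $\kappa=\kappa_\alpha(M)$ and $\rho=\sqrt\kappa$. Given $g\in\R^q$, write $v=\av g$ and $u=g-v$. For $z\in\F_q$ define the positive semidefinite form
	\begin{align*}
		Q_z[g] = v^2+2\rho v\,u(z)+a\rho^2u(z)^2+Mb\rho^2\av{u^2} \,.
	\end{align*}
	Since $(a+Mb)\rho^2=1$, its uniform average over $z$ is $\av{g^2}$. The variable $Z=\rho u(X(j))$ has $\E[Z^2]\leq M\rho^2\av{u^2}$, so Lemma \ref{lemma_mean} gives
	\begin{align*}
		\M_\gamma\big[Q_{X(j)}[g]\big] \geq \big(\E[T_\rho g(X(j))]\big)^2 \,.
	\end{align*}

	Now take $g=T_\rho f$ on $(\F_q)^n$, and let $N(x) = (Q_{x_1}\otimes\cdots\otimes Q_{x_n})[g]$. Then $\av N=\av{g^2}=W(\kappa)$, and by Lemma \ref{lemma_kron}
	\begin{align}	\label{eqn_N_lower}
		\M_\gamma[N(X)] \geq \big(\E[T_\rho g(X)]\big)^2 = \av{f\,T_\rho g}^2 = W(\kappa)^2 \,.
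	\end{align}
	Translating $x$ has the same effect on $N$ as translating $g$, so $N$ is invariant because $g$ is. For $\alpha \neq 1$ we therefore have
	\begin{align}	\label{eqn_N_upper}
		\M_\gamma[N(X)] = \av{fN^\gamma}^{1/\gamma} \leq \av{f^\alpha}^{1/(\alpha-1)}\av N = e^{D_\alpha(Y)}W(\kappa) \,.
	\end{align}
	This is H\"older's inequality when $\alpha>1$, and its reverse form when $\alpha<1$, in which case $\gamma<0$. For $\alpha=1$ the same bound is Jensen's inequality $\av{f\ln(N/f)}\leq\ln\av N$. Comparing (\ref{eqn_N_lower}) with (\ref{eqn_N_upper}) proves the lower bound.

	For optimality take $n=k=1$, $q>M$, and a symbol with mass $M/q$ at zero and the rest spread evenly. As $q\to\infty$,
	\begin{align}	\label{eqn_spike}
		W(\kappa') & = 1+\kappa'\frac{(M-1)^2}{q-1} \,, &
		D_\alpha(Y) & = \kappa_\alpha(M)\frac{(M-1)^2}{q}+O(q^{-2}) \,.
	\end{align}
	Any $\kappa'>\kappa_\alpha(M)$ therefore fails for large $q$.
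\end{proof}

Letting $\alpha$ approach $1$ from below identifies exactly which damping makes the enumerator a necessary condition for extraction in total variation.

\begin{corollary}	\label{cor_threshold}
	Under the assumptions of Theorem \ref{thm_entropy}, for $0<\alpha<1$,
	\begin{align}	\label{eqn_TVD_lower}
		\mathrm{TVD}(Y,U) \geq 1-W(\kappa_\alpha(M))^{\alpha-1} \,.
	\end{align}
	Fix $M$ and $0<\kappa<\kappa_1(M)$. Along any sequence of fields, codes and such sources, $\mathrm{TVD}\to0$ implies $W(\kappa)\to1$, and $W(\kappa)\to\infty$ implies $\mathrm{TVD}\to1$. For every $\kappa>\kappa_1(M)$ both implications fail for some fixed field and i.i.d.\ source.
\end{corollary}
\begin{proof}
	We have $1-\mathrm{TVD}(Y,U) = \av{\min\{f,1\}} \leq \av{f^\alpha} = e^{(\alpha-1)D_\alpha(Y)}$, which gives (\ref{eqn_TVD_lower}). The two implications follow on choosing $\alpha<1$ with $\kappa_\alpha(M)\geq\kappa$.

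	Let $\kappa>\kappa_1(M)$. Since $W$ is increasing and $\kappa_1(M)<1$, we may assume $\kappa\leq1$. Take the symbol in (\ref{eqn_spike}), with $q$ so large that its divergence $D=D_1$ and enumerator $W_0=W(\kappa)$ satisfy $D<\ln W_0$. Use $n$ independent copies and $k=\lfloor Rn\rfloor$, where $D<(1-R)\ln q<\ln W_0$.

	By the law of large numbers, $X$ is within total variation $o(1)$ of a source of min-entropy $H = n(\ln q-D-o(1))$. The leftover hash lemma \cite{ILL} bounds the mean of $\delta_Y$ for that source, over uniformly random $G$, by $(q^ke^{-H})^{1/2}=o(1)$. Hence there are matrices with $\delta_Y\to0$, and these eventually have full rank. On the other hand, applying $G$ cannot lower the collision probability of the source damped by $\sqrt\kappa$. This says $q^{-k}W(\kappa)\geq q^{-n}W_0^n$, so $W(\kappa)\to\infty$.
\end{proof}

If only the largest non-trivial eigenvalue is known, (\ref{eqn_known}) gives a bound in terms of the weight distribution $\{A_l\}$. For small eigenvalues this too has a converse that does not involve $q$.

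\begin{corollary}
	Let $q$ be odd and $0<\lambda_*\leq q^{-1/2}$. The largest value $\Delta$ of $\mathrm{TVD}(Y,U)$ over independent symbols with $|\lambda_j(z)|\leq\lambda_*$ for all $z\neq0$ satisfies
	\begin{align*}
		1-\bigg(1+\sum_{l=d}^n A_l\Big(\frac{\lambda_*^2}{6}\Big)^l\bigg)^{-1/2} \leq \Delta \leq \frac12\bigg(\sum_{l=d}^n A_l\lambda_*^{2l}\bigg)^{1/2} \,.
	\end{align*}
\end{corollary}
\begin{proof}
	The upper bound is (\ref{eqn_known}). For the lower bound take $q\mu_j = 1+\lambda_*\sqrt q\,\eta$, with $\eta$ the quadratic character of $\F_q$. Gauss sums have modulus $\sqrt q$, so $|\lambda_j(z)|=\lambda_*$ for $z\neq0$. Now apply (\ref{eqn_TVD_lower}) with $M=2$ and $\alpha=1/2$, noting that $(1+\sqrt2)^2<6$.
\end{proof}

\section{Total variation distance and the weight enumerator}
\label{sec_TVD}

When $W$ is close to $1$, the bound (\ref{eqn_TVD_lower}) is of order $W-1$, whereas (\ref{eqn_known}) is of order $\sqrt{W-1}$. To close this gap we construct a bounded statistical test. It evaluates a function $g$ on a random set of coordinates, and uses the remaining coordinates to estimate the size of the result and divide it out. Linearity of the code ensures that the second step does not disturb the first.

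\begin{lemma}	\label{lemma_test}
	Let the random set $S$ contain each coordinate independently with probability $t \in (0,1)$, and let $g$ be real and invariant with $\av g=0$. Suppose that for each $S$ there is a function $N_S\geq0$ of the coordinates outside $S$, with $\av{N_S}\leq K$, such that for every $x$
	\begin{align}	\label{eqn_test}
		\E\big[(\Pi_Sg(x))^2\big] \leq \M_{-1}\big[N_S(x)^2\big] \,,
	\end{align}
	both means being over $S$. Then $\beta_Y\av{g\,T_tf}\leq K\delta_Y$.
\end{lemma}
\begin{proof}
	We first show that if $\psi$ depends only on the coordinates outside $S$, then
	\begin{align}	\label{eqn_split}
		\av{f\,\psi\,\Pi_Sg} = \av{f\psi}\av{f\,\Pi_Sg} \,.
	\end{align}
	By linearity we may replace $\Pi_Sg$ with $\overline{\chi_c}$, where $c\in C$ is supported in $S$, and $\psi$ with $\overline{\chi_{c'}}$, where $c'$ is supported outside $S$. Then $\lambda(c+c')=\lambda(c)\lambda(c')$, and $c+c'\in C$ exactly when $c'\in C$. So (\ref{eqn_split}) follows from (\ref{eqn_f}).

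	Adding an arbitrarily small constant to $N_S$ and $K$, we may assume $N_S>0$. Let
	\begin{align*}
		\psi_S & = \frac{1/N_S}{\av{f/N_S}} \,, & \tau(x) & = \E[\psi_S(x)\,\Pi_Sg(x)] \,.
	\end{align*}
	By Cauchy--Schwarz, $\beta_Y\leq\av{f/N_S}\av{N_S}$, so $\psi_S\leq K/(\beta_YN_S)$. A second use of Cauchy--Schwarz, with (\ref{eqn_test}), gives $|\tau(x)|\leq K/\beta_Y$ for all $x$. The factors $\psi_S$ and $\Pi_Sg$ depend on disjoint coordinates and $\av{\Pi_Sg}=0$, so $\av\tau=0$. Finally $\av{f\psi_S}=1$ and $\E[\Pi_S]=T_t$, so (\ref{eqn_split}) gives
	\begin{equation*}
		\av{g\,T_tf} = \av{f\tau} = \av{(f-1)\tau} \leq K\delta_Y/\beta_Y \,. \qedhere
	\end{equation*}
\end{proof}

\begin{theorem}	\label{thm_TVD}
	Let $Y=GX$, with $G$ the generator matrix of a linear code over $\F_q$ and the $X(j)$ independent with arbitrary distributions. Then
	\begin{align*}
		\beta_Y\sqrt{W\Big(\frac1{4q}\Big)-1} \leq \delta_Y \leq \sqrt{W(1)-1} \,.
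	\end{align*}
	For every $q$, the lower bound fails if $1/(4q)$ is replaced with a number larger than $2/q$.
\end{theorem}
\begin{proof}
	The upper bound is (\ref{eqn_known}). For the lower bound we use Lemma \ref{lemma_test} with $t=1/2$. Fix $x$. For $g\in\R^q$, with $v=\av g$ and $u=g-v$, define
	\begin{align*}
		Q_j[g] & = (q-1)\av{u^2}+\begin{cases} v^2 & j\in S \\ g(x_j)^2 & j\notin S \end{cases} &
		R_j[g] & = \frac{v^2+g(x_j)^2}{2} \,.
	\end{align*}
	Let $y=u(x_j)$. The other $q-1$ values of $u$ sum to $-y$, so $y^2\leq(q-1)\av{u^2}$. The two equally likely values of $Q_j[g]$ are therefore at least $A-B$ and $A+B$, where
	\begin{align*}
		A & = R_j[g]+y^2 \,, & B & = y(v+y/2) \,.
	\end{align*}
	Both $A \pm B$ are non-negative, and $A\geq(v+y/2)^2$. Apart from the trivial case $A=0$, this gives
	\begin{align*}
		\M_{-1}[Q_j[g]] \geq A-B^2/A \geq A-y^2 = R_j[g] \,.
	\end{align*}

	Now take $g=T_{1/(2q)}f-1$ and $N_S(x)^2=(Q_1\otimes\cdots\otimes Q_n)[g]$, which does not involve the coordinates of $x$ in $S$. Since $(R_1\otimes\cdots\otimes R_n)[g]=\E[(\Pi_Sg(x))^2]$, Lemma \ref{lemma_kron} gives (\ref{eqn_test}). Whether or not $j\in S$, the average of $Q_j$ over $x_j$ is at most the form $v^2+q\av{u^2}$. Kronecker products preserve the order of positive semidefinite matrices, so
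	\begin{align*}
		\av{N_S}^2 \leq \av{N_S^2} \leq \sum_{S'}q^{|S'|}\av{g_{S'}^2} = W\Big(\frac1{4q}\Big)-1 \,.
	\end{align*}
	Call the right-hand side $K^2$. We also have $\av{g\,T_{1/2}f}=K^2$, and Lemma \ref{lemma_test} gives $\beta_YK\leq\delta_Y$.

	For the last statement take $n=k=1$, with $f(0)=1+\varepsilon$, $f(1)=1-\varepsilon$ and $f=1$ elsewhere. Then $\delta_Y=2\varepsilon/q$ and $W(\kappa)-1=2\kappa\varepsilon^2/q$, while $\beta_Y\to1$ as $\varepsilon\to0$.
\end{proof}

For comparison, the lower bound of \cite{SSG}, Theorem 6, applies to i.i.d.\ bits with $|\lambda_j(1)|=\varepsilon$ and equals $\sum_{l\geq d}A_l\varepsilon^{2l}/\sum_{l\geq d}A_l\varepsilon^l$. It is an average of the numbers $\varepsilon^l$, and so is at most $\varepsilon^d$ however many codewords there are. In Theorem \ref{thm_TVD} the contributions of all codewords accumulate.

\section{Support bound on generator matrices as extractors}
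\label{sec_support}

By Theorem \ref{thm_TVD}, the quadratic bound can overestimate the effect of the eigenvalues by a factor of order $\sqrt q$. We now reduce this loss to order $\log q$ by summing the codewords with a common support before taking absolute values.

The next lemma is a form of the symmetrisation inequalities of Bourgain \cite{Bourgain}; see also \cite{ODonnell}, Section 10.4. We prove it because we need explicit constants for exponents close to $1$.

\begin{lemma}	\label{lemma_square}
	Let $p\geq4$ and $p'=p/(p-1)$. Every real function $h$ on $(\F_q)^n$ satisfies
	\begin{align*}
		\|h\|_1 & \leq \bigg\|\Big(\sum_S4^{|S|}h_S^2\Big)^{1/2}\bigg\|_1 \,, &
		\bigg\|\Big(\sum_Sp^{-2|S|}h_S^2\Big)^{1/2}\bigg\|_{p'} & \leq \|h\|_{p'} \,.
	\end{align*}
\end{lemma}
\begin{proof}
	Consider the operation that replaces a vector-valued function $v+u$, where $v$ is its average over one coordinate, with the pair $(v,\rho u)$. Performed on each coordinate in turn, it sends $h$ to the vector $(\rho^{|S|}h_S)_S$. It is therefore enough to show, for a vector $v$ in a Euclidean space and a vector-valued $u$ on $\F_q$ with $\av u=0$, that
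	\begin{align*}
		\av{|v+u|} & \leq \av{(|v|^2+4|u|^2)^{1/2}} \,, &
		\av{(|v|^2+|u|^2/p^2)^{p'/2}} & \leq \av{|v+u|^{p'}} \,.
	\end{align*}
	For the first, let $z,z'$ be independent uniform symbols and $\xi$ an independent uniform sign. By convexity and symmetry,
	\begin{align*}
		\E|v+u(z)| \leq \E|v+\xi(u(z)-u(z'))| \leq \E|v+2\xi u(z)| \,,
	\end{align*}
	and we apply Cauchy--Schwarz in $\xi$.

	The second is trivial for $v=0$, so assume $|v|=1$. Since $\av{v\cdot u}=0$, it follows from the pointwise bound
	\begin{align*}
		(1+2\theta+R^2)^{p'/2}-p'\theta \geq (1+R^2/p^2)^{p'/2} \,,
	\end{align*}
	where $R=|u|$ and $\theta=v\cdot u\in[-R,R]$. The left-hand side is concave in $\theta$, so we need only check $\theta=\pm R$. All the expressions equal $1$ at $R=0$. With $\epsilon=1/(p-1)$, the derivatives in $R$ of the left-hand side at $\theta=R$ and $\theta=-R$, divided by $p'$, are
	\begin{align*}
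		(1+R)^\epsilon-1 \qquad\text{and}\qquad 1+\mathrm{sgn}(R-1)|R-1|^\epsilon \,.
	\end{align*}
	The first is at most the second, by concavity of $t^\epsilon$ when $R\leq1$ and by subadditivity when $R>1$. It remains to show that
	\begin{align*}
		(1+R)^\epsilon-1 \geq \frac R{p^2}\Big(1+\frac{R^2}{p^2}\Big)^{(\epsilon-1)/2} \,.
	\end{align*}
	For $R\leq p$ the right-hand side is at most $R/p^2$, and the left-hand side is at least $\epsilon\ln(1+R)\geq\epsilon(R/p)\ln(1+p)\geq R/p^2$. For $R\geq p$ the right-hand side is at most $(R/p)^\epsilon/p$, and the left-hand side is at least $(R/p)^\epsilon(p^\epsilon-1)$, where $p^\epsilon-1\geq\epsilon\ln p\geq1/p$.
\end{proof}

We also need a new normalisation for the test in Lemma \ref{lemma_test}. Given $S$ and $x$, let $\pi_{S,x}=\pi_1\otimes\cdots\otimes\pi_n$. Here $\pi_j$ is uniform if $j\in S$, and otherwise is the equal mixture of the uniform distribution and the point mass at $x_j$.

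\begin{lemma}	\label{lemma_reverse}
	Let $r=2\log_2q$, and let $S$ contain each coordinate independently with probability $1/3$. For every $\phi\geq0$ on $(\F_q)^n$ and every $x$,
	\begin{align*}
		\M_{-1}\big[\|\phi\|_{L^r(\pi_{S,x})}\big] \geq T_{1/3}\phi(x) \,.
	\end{align*}
\end{lemma}
\begin{proof}
	Let $n=1$. We may assume $\|\phi\|_r=1$, so that $y=\phi(x)\leq q^{1/r}=\sqrt2$ and $T_{1/3}\phi(x)\leq(2+y)/3$. The norm on the left equals $1$ with probability $1/3$. With probability $2/3$ it equals
	\begin{align*}
		A = \Big(\frac{1+y^r}2\Big)^{1/r} \geq \Big(\frac{1+y^2}2\Big)^{1/2} \,,
	\end{align*}
	since $r\geq2$. The inequality $3/(1+2/A)\geq(2+y)/3$ is equivalent to $A(7-y)\geq2(2+y)$, and this holds for $0\leq y\leq\sqrt2$ because
	\begin{align*}
		(1+y^2)(7-y)^2-8(2+y)^2 = (y-1)^2(y^2-12y+17) \geq 0 \,.
	\end{align*}

	For $n>1$ write $\pi_{S,x}=\pi_1\otimes\pi'$ and $\Phi(z)=\|\phi(z,\cdot)\|_{L^r(\pi')}$. The norm on the left is $\|\Phi\|_{L^r(\pi_1)}$. By the case $n=1$, its harmonic mean over $\pi_1$ is at least $\frac13\Phi(x_1)+\frac23\av\Phi$. We now take the harmonic mean over $\pi'$, use superadditivity, and apply induction to each $\Phi(z)$.
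\end{proof}

\begin{theorem}	\label{thm_support}
	Let $Y=GX$, with $G$ the generator matrix of a linear code over $\F_q$ and the $X(j)$ independent with arbitrary distributions. Then
	\begin{align*}
		\beta_Y\,\Sigma\Big(\frac1{12\log_2q}\Big) \leq \delta_Y \leq \Sigma(2) \,.
	\end{align*}
\end{theorem}
\begin{proof}
	The upper bound is the first part of Lemma \ref{lemma_square}, with $h=f-1$.

	For the lower bound let $p=4\log_2q$. Let $h=T_{1/3}f-h_0$, where the constant $h_0$ minimises $\|h\|_{p'}$, and put $g=|h|^{p'-1}\mathrm{sgn}(h)$. Then $g$ is invariant, minimality gives $\av g=0$, and
	\begin{align*}
		\av{g\,T_{1/3}f} & = \|h\|_{p'}^{p'} \,, & \|g\|_p & = \|h\|_{p'}^{p'-1} \,.
	\end{align*}
	Let $N_S(x)=\|g\|_{L^p(\pi_{S,x})}$, which depends only on the coordinates outside $S$. The average of $\pi_{S,x}$ over $x$ is uniform, so $\av{N_S}\leq\|N_S\|_p=\|g\|_p$. Lemma \ref{lemma_reverse} with $\phi=g^2$, followed by Jensen's inequality, gives
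	\begin{align*}
		\M_{-1}\big[N_S(x)^2\big] \geq \E\big[\Pi_S(g^2)(x)\big] \geq \E\big[(\Pi_Sg(x))^2\big] \,.
	\end{align*}
	Lemma \ref{lemma_test} with $t=1/3$ and $K=\|g\|_p$ now yields $\beta_Y\|h\|_{p'}\leq\delta_Y$. Finally $h_S=3^{-|S|}f_S$ for $S\neq\emptyset$, so the second part of Lemma \ref{lemma_square} gives $\Sigma(1/(3p))\leq\|h\|_{p'}$.
\end{proof}

The following estimates relate $\Sigma$ to quantities that can be read from the code and the source.

\begin{corollary}	\label{cor_compare}
	Let $B_l\leq\binom nl$ be the number of distinct supports of codewords of weight $l$, and let $\delta_X=\max_j\|q\mu_j-1\|_1$. Then
	\begin{align*}
		\delta_Y \leq \Sigma(2) \leq \min\bigg\{ \sqrt{W(4)-1}\,,\ \sum_{l=d}^nB_l(2\delta_X)^l \bigg\} \,.
	\end{align*}
\end{corollary}
\begin{proof}
	The first estimate follows from $\|\cdot\|_1\leq\|\cdot\|_2$ and Parseval's identity. For the second, $\Sigma(2)\leq\sum_{S\neq\emptyset}2^{|S|}\|f_S\|_1$, and $f_S=0$ unless $S$ is the support of a codeword. By (\ref{eqn_f}), $f_S$ is the average of $\prod_{j\in S}(q\mu_j(x_j)-1)$ over translations by $\ker G$. Hence $\|f_S\|_1\leq\delta_X^{|S|}$.
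\end{proof}

Thus $\Sigma(2)$ is never worse than the quadratic bound with the eigenvalues doubled. For $q=2$ the two coincide, so the upper bound brings no gain for bits. For large fields the gain is unbounded. Suppose that each symbol is zero with probability $\varepsilon>0$ and otherwise uniform, and take Reed--Solomon codes with $n$ and $k$ fixed. Both bounds in (\ref{eqn_known}) are then at least $\varepsilon^d\sqrt{q-1}$, whereas $\Sigma(2)\leq\sum_{l\geq d}\binom nl(4\varepsilon)^l$ for every $q$.

We end by showing that the factor $12\log_2q$ in Theorem \ref{thm_support} cannot be replaced with $(\log_2q)^\vartheta$ for any $0<\vartheta<1$. Let $m=2^r$ and $q=2^{rm}$, and write $\F_q=V_1\oplus\cdots\oplus V_m$ with each $V_j$ an $\F_2$-subspace of $m$ elements. Let $C$ be the code of length $m+1$ defined by $c_0=c_1+\cdots+c_m$. For $j\geq1$ take $X(j)$ uniform on the annihilator $V_j^\perp$, so that $\lambda_j$ is the indicator of $V_j$. Take $X(0)$ to be zero with probability $\varepsilon$ and otherwise uniform.

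A non-zero codeword with $c_j\in V_j$ for all $j \geq 1$ has $c_0\neq0$, and so has eigenvalue $\varepsilon$. Let $\xi_j$ be the indicator of $x_0+x_j\in V_j^\perp$. For uniform $x$ these are independent with mean $1/m$, and for non-empty $S\subseteq\{1,\ldots,m\}$
\begin{align*}
	f & = 1+\varepsilon\Big(\prod_{j=1}^m m\xi_j-1\Big) \,, & f_{S\cup\{0\}} & = \varepsilon\prod_{j\in S}(m\xi_j-1) \,.
\end{align*}
Hence $\delta_Y\leq2\varepsilon$. Using $\sqrt{A-1}\geq\sqrt A-1$, we have for $0<\rho\leq1$
\begin{align*}
	\Sigma(\rho) \geq \rho\varepsilon\Big(\av{(1+\rho^2(m\xi_1-1)^2)^{1/2}}^m-1\Big) \geq \rho\varepsilon\big((1+\rho-2/m)^m-1\big) \,.
\end{align*}
With $\rho=(rm)^{-\vartheta}$, the ratio $\Sigma(\rho)/\delta_Y$ tends to infinity with $r$, while $\beta_Y\geq(1-\varepsilon)^2$ by (\ref{eqn_beta}).

\section{Conclusions}

We have given upper and lower bounds on the distance from uniform of independent symbols in $\F_q$ conditioned by a fixed generator matrix, with no assumption on the code. After damping the eigenvalues by $2\sqrt q$, the complete weight enumerator gives a lower bound on the total variation distance of the same form as the quadratic upper bound, and this order of damping is necessary. Grouping codewords by support gives an upper bound for which the gap is of order $\log q$. When each symbol has bounded min-entropy deficiency, the enumerator controls the R\'enyi and Shannon entropy of the output with a damping that does not depend on the field, and the best such constant is given by Equation (\ref{eqn_kappa}). The enumerator can therefore be used to reject a proposed conditioner as well as to certify one. We have not determined the best constants for a fixed field.

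\end{document}
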